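# Why Does a Closed Model Always Have a Best Fit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chernov, Huang, and Ma showed that geometric least squares fitting has a solution whenever the model is a nonempty collection of nonempty closed subsets of $\mathbb{R}^d$ that is closed under window convergence. We give a short proof that constructs the solution by erasing balls from space, one at a time. It extracts no subsequences, and its only use of compactness is one finite cover of a box.

## 1. Introduction

To fit a line, a circle, or a more complicated shape to observed points $P_1,\ldots,P_n\in\mathbb{R}^d$, one chooses a collection $\mathbb{M}$ of admissible sets and looks for a member that minimizes

$$\mathcal{F}(S)=\sum_{i=1}^n[\operatorname{dist}(P_i,S)]^2. \tag{1.1}$$

The search may be futile. Large circles pass as close as we like to three distinct collinear points, yet no circle contains all three.

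Nievergelt analyzed such failures for spheres [1] and conics [2], and Chernov and Lesort did so for circles [3]. In each case the remedy is to add limiting shapes to the model. The general result is due to Chernov, Huang, and Ma [4, Theorem 4.2]: if $\mathbb{M}$ is closed under *window convergence* (see Section 2), then every finite data set has a best fit. Royset and Wets [5] obtained a related theorem for M-estimators.

The proof in [4] first establishes the continuity of $\mathcal{F}$ and confines the search to a subcollection. It then applies Blaschke's selection theorem in each of a sequence of disks, takes a diagonal subsequence, and glues the local limits together. One can shorten it by quoting a selection theorem for unbounded closed sets. Such theorems are proved by diagonalizing over a countable base ([6, Section 29], [7, Theorem 4.18]) or over values of distance functions [8, Theorem 1.8.3]. But the quotation only moves the difficulty elsewhere, as we show in Section 4.

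Here we prove the theorem directly. We go through the rational balls and erase each one that nearly optimal objects can avoid together with those already erased. What remains of $\mathbb{R}^d$ is a best fit. Table 1 compares this argument with the earlier ones.

**Table 1:** Ingredients of four existence proofs.

| Approach | Selection theorem | Diagonal subsequence | Auxiliary notion of convergence |
|---|---|---|---|
| Growing disks [4] | Yes | Yes | Hausdorff, in each disk |
| Countable base [6, 7] | Yes | Yes | Painlevé–Kuratowski |
| Distance functions [8] | Yes | Yes | Pointwise, for functions |
| Erasing balls | No | No | None |

The tools we use are old. Passing once through a countable base to shrink a closed set is the method of Brouwer's reduction theorem [9, Chapter I]. Keeping a part of the domain on which the infimum is unchanged comes from the bisection proof of the extreme value theorem. Recognizing a limit by the balls that are hit or missed is standard [7, Chapter 4], and the countable base proof in [6, 7] is the closest relative of ours. An extremal set, obtained from Zorn's lemma, also serves as a limit in [10, Theorem 3.8].

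Our contribution is to let the objective function decide which balls are erased. The solution is then defined first, and a minimizing sequence converging to it comes with the definition. We have not seen this argument in the literature.

## 2. W-Convergence and Closed Collections

We need only two definitions from [4], and none of its results.

### Windows

A *window* is a box $R=[-A_1,A_1]\times\cdots\times[-A_d,A_d]$. For closed sets $S,T\subset\mathbb{R}^d$ put

$$\operatorname{dist}_{\mathrm H}(S,T;R)=\max\Big\{\sup_{P\in S\cap R}\operatorname{dist}(P,T),\ \sup_{Q\in T\cap R}\operatorname{dist}(Q,S)\Big\}. \tag{2.1}$$

Here a supremum over the empty set is $0$, and $\operatorname{dist}(P,\emptyset)=\infty$.

*Definition 2.1.* Closed sets $S_m$ *W-converge* to a closed set $S$ if $\operatorname{dist}_{\mathrm H}(S_m,S;R)\to0$ for every window $R$.

### Models

A *model collection* is a nonempty collection $\mathbb{M}$ of nonempty closed subsets of $\mathbb{R}^d$, where $d\ge1$. Its members are called *objects*.

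*Definition 2.2.* A model collection is *closed* if it contains every nonempty closed set that is the W-limit of a sequence of its objects.

Nothing is required of sequences that escape to infinity, whose limit is empty. Our theorem therefore applies whether or not one counts the empty set as a limit in [4].

## 3. Existence of the Best Fit

Fix the data points and let $\mathcal{F}_0=\inf_{T\in\mathbb{M}}\mathcal{F}(T)$, a finite number.

*Definition 3.1.* A set $U\subset\mathbb{R}^d$ is *avoidable* if for every $\delta>0$ some object $T\in\mathbb{M}$ satisfies $T\cap U=\emptyset$ and $\mathcal{F}(T)<\mathcal{F}_0+\delta$.

### Illustrative Example

Let $\mathbb{M}$ consist of the two lines $y=\pm1$, and let the origin be the only data point. Every small disk is avoidable, so erasing all avoidable disks at once would leave nothing. Suppose instead that we erase them in turn and keep their *union* avoidable. The first disk that meets exactly one line eliminates that line, and the other line survives intact.

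**Theorem 3.2** (existence of the best fit). *Let $\mathbb{M}$ be a closed model collection in $\mathbb{R}^d$. For any $P_1,\ldots,P_n\in\mathbb{R}^d$, there is an object $S\in\mathbb{M}$ with $\mathcal{F}(S)=\mathcal{F}_0$.*

*Proof. Step 1: erasing.* List the open balls with rational centers and radii as $B_1,B_2,\ldots$. Start with the avoidable set $U_0=\emptyset$. If $U_{k-1}\cup B_k$ is avoidable, we *erase* $B_k$ and put $U_k=U_{k-1}\cup B_k$. Otherwise we put $U_k=U_{k-1}$. The points never erased form the closed set

$$S=\mathbb{R}^d\setminus\bigcup_{k\ge1}U_k. \tag{3.1}$$

Every $U_m$ is avoidable, so we can choose $S_m\in\mathbb{M}$ with

$$S_m\cap U_m=\emptyset,\qquad \mathcal{F}(S_m)<\mathcal{F}_0+\frac1m. \tag{3.2}$$

These objects have two properties:

(a) If $B_k$ is erased, it misses $S$ and every $S_m$ with $m\ge k$.

(b) If $B_k$ meets $S$, it meets $S_m$ for all large $m$.

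Property (a) is immediate. If (b) failed, infinitely many $S_m$ would miss $U_{k-1}\cup B_k$. By (3.2) this set would be avoidable, so $B_k$ would have been erased and could not meet $S$.

*Step 2: convergence.* Fix a window $R$ and $\varepsilon>0$. Each point outside $S$ lies in an erased ball. Each point of $S$ lies in a listed ball of diameter less than $\varepsilon$, which therefore meets $S$. By the Heine–Borel theorem, finitely many balls of these two kinds cover $R$.

Let $m$ be so large that the conclusions of (a) and (b) hold for these finitely many balls. A point of $(S\cup S_m)\cap R$ lies in none of the erased ones. It thus lies in a ball of diameter less than $\varepsilon$ that meets both $S$ and $S_m$. Hence $\operatorname{dist}_{\mathrm H}(S_m,S;R)\le\varepsilon$, and $S_m$ W-converges to $S$.

*Step 3: optimality.* Take a window $R$ containing the balls of radius $r=\sqrt{\mathcal{F}_0+1}$ about all the data points. Put $\varepsilon_m=\operatorname{dist}_{\mathrm H}(S_m,S;R)$, so that $\varepsilon_m\to0$. By (3.2) we have $\operatorname{dist}(P_i,S_m)<r$, so this distance is unchanged if $S_m$ is replaced by $S_m\cap R$. Therefore

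$$\operatorname{dist}(P_i,S)\le\operatorname{dist}(P_i,S_m\cap R)+\varepsilon_m=\operatorname{dist}(P_i,S_m)+\varepsilon_m. \tag{3.3}$$

The right side is finite for large $m$, so $S\ne\emptyset$. Since $\mathbb{M}$ is closed, $S\in\mathbb{M}$. Finally, (3.3) and the triangle inequality in $\mathbb{R}^n$ give

$$\sqrt{\mathcal{F}(S)}\le\sqrt{\mathcal{F}(S_m)}+\sqrt n\,\varepsilon_m\longrightarrow\sqrt{\mathcal{F}_0}. \tag{3.4}$$

Thus $\mathcal{F}(S)=\mathcal{F}_0$. $\square$

This is the entire proof. The remaining sections contain comparisons and consequences.

## 4. Relation to Selection Theorems

### Distance Functions

The shortest earlier route known to us follows [8]. Written out for a minimizing sequence $S_m$, it has four stages:

1. Pass to a diagonal subsequence along which the functions $\operatorname{dist}(\cdot,S_m)$ converge on a countable dense set.
2. Use the Lipschitz bound to obtain a limit $f$ everywhere.
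3. Use a finite cover to make the convergence uniform on each window.
4. Extract subsequences again, now of points of $S_m$, to show that $f$ is the distance function of its zero set.

Quoting the Arzelà–Ascoli theorem covers the first three stages, but they are precisely its proof. In Section 3, one recursion replaces the first stage, and the finite cover remains. The second and fourth stages disappear, because the limit is a set from the outset. The only price is the estimate (3.3).

### Growing Disks

The gluing step in [4] uses the assertion that Hausdorff limits taken in two concentric closed disks agree on the smaller one. This can fail on its boundary. For $S_m=\{(0,0),(j+1/m,0)\}$, the limit in the disk of radius $j$ is the origin alone, whereas the limit in the disk of radius $j+1$ also contains $(j,0)$. The step can be repaired by comparing the limits on open disks. Our proof has no local limits to compare.

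### Existence Implies Selection

We avoided quoting a selection theorem because it is essentially the statement to be proved. It yields the existence of the best fit by the usual compactness argument, and the converse holds as well.

**Corollary 4.1** (selection). *Let $E_m\subset\mathbb{R}^d$ be nonempty closed sets with $\operatorname{dist}(0,E_m)\le C$ for all $m$. Then some subsequence W-converges to a nonempty closed set.*

*Proof.* Choose $h_m\ge0$ with $[\operatorname{dist}(0,E_m)]^2+h_m^2=C^2+1/m$, and put $T_m=E_m\times\{h_m\}\subset\mathbb{R}^{d+1}$. With the origin as the only data point, $\mathcal{F}(T_m)=C^2+1/m$. The collection $\{T_m\}$ thus has no best fit, and by Theorem 3.2 it is not closed.

So some sequence $T_{m_k}$ W-converges to a nonempty closed set $T$ outside the collection. No index $m$ occurs infinitely often, since that would force $T=T_m$. We may therefore assume that the $m_k$ increase.

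All the $T_m$, and hence $T$, lie in $\mathbb{R}^d\times[0,H]$, where $H=\sqrt{C^2+1}$. Since $[0,H]$ is compact, the projection $E$ of $T$ onto $\mathbb{R}^d$ is closed. Projection does not increase distances, so for every window $R$ we have

$$\operatorname{dist}_{\mathrm H}(E_{m_k},E;R)\le\operatorname{dist}_{\mathrm H}\big(T_{m_k},T;R\times[-H,H]\big)\longrightarrow0. \tag{4.1}$$

This proves the corollary. $\square$

## 5. Generalizations

### Weights and Distributions

Steps 1 and 2 use nothing about $\mathcal{F}$ except that its infimum is finite. The extensions stated in [4, Section 7] therefore require a change in Step 3 only.

**Theorem 5.1** (fitting a measure). *Let $\mathbb{M}$ be a closed model collection, and let $\mu$ be a nonzero finite Borel measure on $\mathbb{R}^d$ with finite second moments. Then*

$$\mathcal{F}_\mu(S)=\int[\operatorname{dist}(P,S)]^2\,d\mu(P) \tag{5.1}$$

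*attains its minimum on $\mathbb{M}$.*

*Proof.* The moment assumption makes $\mathcal{F}_\mu$ finite on $\mathbb{M}$. Carry out Steps 1 and 2 for $\mathcal{F}_\mu$. We claim that for every $P\in\mathbb{R}^d$

$$\operatorname{dist}(P,S)\le L:=\liminf_{m\to\infty}\operatorname{dist}(P,S_m). \tag{5.2}$$

We may assume $L<\infty$. Take a window containing the ball of radius $L+1$ about $P$. Then (3.3) holds for $P$ whenever $\operatorname{dist}(P,S_m)<L+1$, which gives (5.2).

By Fatou's lemma, $\mathcal{F}_\mu(S)\le\inf_{\mathbb{M}}\mathcal{F}_\mu<\infty$. Since $\mu\neq0$, the set $S$ is nonempty. Hence it belongs to $\mathbb{M}$ and is a minimizer. $\square$

Weighted least squares is the case where $\mu$ is a finite sum of point masses.

### Random Data

The best fit need not be unique [4], so a statistician needs a measurable rule for breaking ties. This is usually supplied by a measurable selection theorem [7, Chapter 14]. Our construction already provides one: once the list of balls is fixed, (3.1) assigns a definite object $S(\mathcal{P})$ to each data vector $\mathcal{P}=(P_1,\ldots,P_n)\in\mathbb{R}^{dn}$.

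**Theorem 5.2** (measurability). *Let $\mathbb{M}$ be a closed model collection, and let $S(\mathcal{P})$ be the best fit for (1.1) given by (3.1). For every compact $K\subset\mathbb{R}^d$, the set $\{\mathcal{P}:S(\mathcal{P})\cap K=\emptyset\}$ is Borel. Thus random data produce a random closed set.*

*Proof.* For a fixed set $U$, let $g_U(\mathcal{P})$ be the infimum of $\sqrt{\mathcal{F}(T)}$ over the objects $T$ that miss $U$. Each $\sqrt{\mathcal{F}(T)}$ is a 1-Lipschitz function of $\mathcal{P}$, so $g_U$ is either 1-Lipschitz or identically infinite. Hence the data for which $U$ is avoidable form the closed set $\{g_U=g_\emptyset\}$.

By induction, $U_m$ takes finitely many values as $\mathcal{P}$ varies, each on a Borel set. By compactness, $K$ misses $S(\mathcal{P})$ exactly when $K\subset U_m$ for some $m$. The set in question is therefore a countable union of Borel sets. $\square$
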